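# Complexity Regularized Dyadic Classification Trees: The Rate of Convergence from Second Moments

Claude

*Autonomous unpublished manuscript*

## Abstract

Dyadic classification trees pruned with a square-root penalty approach the Bayes error at the rate $(\log n/n)^{1/(d+1)}$ when the decision boundary satisfies a box-counting condition. Scott and Nowak derived this theorem from Vapnik–Chervonenkis theory, and later treatments use prefix codes and Hoeffding's inequality. We give a self-contained proof that uses only means and variances. It needs no count of trees, no union bound and no exponential inequality. The square root in the penalty comes from the Cauchy–Schwarz inequality, and the logarithm is the number of levels in the tree. The classifier is unchanged and the constant is smaller. We also show that two conditions used tacitly in the original proof cannot be dropped.

## 1 Introduction

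Consider a random pair $(X,Y)$ with values in $[0,1]^d\times\{0,1\}$, and write $\eta(x)=\mathbf P\{Y=1\mid X=x\}$. A classifier $\phi$ has risk $L(\phi)=\mathbf P\{\phi(X)\ne Y\}$. The least possible risk $L^*$ is attained by the Bayes classifier $\phi^*=I(\eta>1/2)$. From a sample $D_n=\{(X_i,Y_i)\}_{i=1}^n$ of independent copies of $(X,Y)$, we form the empirical risk

$$\widehat L_n(\phi)=\frac1n\sum_{i=1}^n I(\phi(X_i)\ne Y_i).$$

Scott and Nowak [1] choose a dyadic classification tree (DCT) by structural risk minimization (SRM), with a penalty proportional to the square root of the number of leaves. Their main result [1, Theorem 5] bounds the expected excess risk of this tree by a multiple of $(\log n/n)^{1/(d+1)}$.

The earlier proofs that we know of bound the size of the family of trees and offset it with an exponential tail estimate. Here we work with the cells that the trees share. The difference $L-\widehat L_n$ for a tree with $k$ leaves is the sum of $k$ coordinates of one random vector, and that vector is the same for every tree. Its Euclidean length therefore controls all trees at once.

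We prove the theorem for the original rule, with no added restriction on the sample size. Two conditions that the proof in [1] uses without stating are made explicit: $d\ge2$, and $\phi^*$ is almost surely constant on cubes that miss the decision boundary. The theorem is false without either one.

Section 2 defines the rule, and Section 3 proves a distribution-free risk bound for it. Section 4 states the rate of convergence and the accompanying lower bound. Sections 5 and 6 discuss earlier proofs and the origins of our tools, and Section 7 concludes. Appendix A deduces the rate from the risk bound, and Appendix B gives the two counterexamples. The whole proof of the main theorem is Section 3 together with Appendix A.

## 2 Dyadic Classification Trees

The only *cell* of depth $0$ is $[0,1]^d$. A cell of depth $\ell$ has two children of depth $\ell+1$, obtained by halving it along coordinate $1+(\ell\bmod d)$. Points on the cut go to the lower half. The cells of any one depth partition $[0,1]^d$. Those of depth $dj$ are cubes of side $2^{-j}$, which we call *dyadic cubes*.

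**Definition 1.** *A* dyadic classification tree *$T$ is a partition of $[0,1]^d$ obtained by finitely many replacements of a cell by its children, together with a label $T(A)\in\{0,1\}$ for each cell $A$ of the partition. These cells are the* leaves *of $T$, and $|T|$ is their number.*

We identify $T$ with the classifier that predicts $T(A)$ on the leaf $A$. For a dyadic integer $m=2^J$, $J\ge0$, let $\mathcal D_m$ be the set of DCTs whose leaves have depth at most $dJ$. The *penalized DCT* of [1] is

$$\phi^*_{n,m}\in\arg\min_{T\in\mathcal D_m}\Big\{\widehat L_n(T)+\alpha_n\sqrt{|T|}\Big\},\qquad \alpha_n=\sqrt{\frac{32\log(en)}{n}}. \tag{1}$$

Ties may be broken in any way, and $\log$ is the natural logarithm.

## 3 SRM for DCTs by Second Moments

The following bound holds for every distribution of $(X,Y)$.

**Theorem 1.** *Let $m=2^J$ with $dJ+1\le16\log(en)$. Then for every $T\in\mathcal D_m$,*

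$$\mathbf E\{L(\phi^*_{n,m})\}\le L(T)+\alpha_n\sqrt{|T|}+\sqrt{2/n}.$$

**Proof:** Put

$$W=\max_{T\in\mathcal D_m}\Big(L(T)-\widehat L_n(T)-\alpha_n\sqrt{|T|}\Big)_+ .$$

By (1), $L(\phi^*_{n,m})\le \widehat L_n(T)+\alpha_n\sqrt{|T|}+W$ for every $T\in\mathcal D_m$. So it suffices to prove $\mathbf EW\le\sqrt{2/n}$.

For a cell $A$ of depth at most $dJ$ and a label $y$, let $Z_{A,y}$ be the probability of the event $\{X\in A,\,Y\ne y\}$ minus its relative frequency in the sample. Let $S=(\sum_{A,y}Z_{A,y}^2)^{1/2}$. By Cauchy–Schwarz, every $T\in\mathcal D_m$ satisfies

$$L(T)-\widehat L_n(T)=\sum_{A\text{ leaf of }T}Z_{A,T(A)}\le S\sqrt{|T|}. \tag{2}$$

The relative frequency of an event of probability $p$ has variance at most $p/n$. At each of the $dJ+1$ depths, the probabilities of our events sum to one. Hence

$$\mathbf E S^2\le\frac{dJ+1}{n}\le\frac{\alpha_n^2}{2}. \tag{3}$$

By (2) and Markov's inequality, $\mathbf P\{W=0\}\ge\mathbf P\{S\le\alpha_n\}\ge1/2$.

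Changing one sample point moves $W$ by at most $1/n$. Since the points are independent, the $n$ martingale differences $\mathbf E\{W|D_i\}-\mathbf E\{W|D_{i-1}\}$ are also at most $1/n$ in absolute value. They are orthogonal and sum to $W-\mathbf EW$, so $\operatorname{Var}W\le1/n$. Keeping only the contribution of the event $\{W=0\}$ to this variance gives

$$\tfrac12(\mathbf EW)^2\le\operatorname{Var}W\le 1/n.\qquad\square$$

## 4 Rate of Convergence to the Bayes Error

To obtain a rate, we restrict the size of the Bayes decision boundary and the probability near it.

**Definition 2.** *A distribution belongs to $\mathcal F(C_1,C_2)$ if there is a set $\mathcal B\subseteq[0,1]^d$, its decision boundary, such that the following hold for every dyadic integer $m$.*

**A0 (Separation):** *$\phi^*$ is almost surely constant on each dyadic cube of side $1/m$ that misses $\mathcal B$.*

**A1 (Bounded marginal):** *Each dyadic cube of side $1/m$ that meets $\mathcal B$ has probability at most $C_1/m^d$.*

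**A2 (Regularity):** *At most $C_2m^{d-1}$ dyadic cubes of side $1/m$ meet $\mathcal B$.*

We take $C_2\ge1$. Nothing is lost, because $C_2<1$ forces $\mathcal B=\emptyset$, and the distribution then also lies in $\mathcal F(C_1,1)$.

Conditions A1 and A2 are those of [1]. Condition A0 says what it means for $\mathcal B$ to be a boundary, and it is used in the proof of Lemma 1 of [1]. Since cubes are connected, A0 holds automatically when $\mathcal B$ is the topological boundary of $\{\eta>1/2\}$.

Definition 3 of [1] instead takes $\mathcal B=K_0\cap K_1$, where $K_0$ and $K_1$ are the supports of the law of $X$ restricted to $\{\eta\le1/2\}$ and $\{\eta\ge1/2\}$. If $X$ has full support, these two closed sets cover $[0,1]^d$. A cube that misses their intersection must then miss one of them, so A0 is again automatic. For other supports, A0 and the claimed rate can both fail for this choice of $\mathcal B$ (Appendix B.2).

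### 4.1 Upper Bound for the Penalized DCT

We now state the main theorem, whose proof is completed in Appendix A.

**Theorem 2.** *Let $d\ge2$, and let the distribution of $(X,Y)$ lie in $\mathcal F(C_1,C_2)$. For every $n>2$ and every dyadic integer $m$,*

$$\mathbf E\{L(\phi^*_{n,m})\}-L^*\le16\sqrt{\frac{C_2m^{d-1}\log n}{n}}+\frac{C_1C_2}{m}. \tag{4}$$

*In particular, if $\log_2m=\lfloor\log_2((n/\log n)^{1/(d+1)})+C_0\rfloor$ for some $C_0\in\mathbf R$, then*

$$\mathbf E\{L(\phi^*_{n,m})\}-L^*\le C_3\left(\frac{\log n}{n}\right)^{1/(d+1)}, \tag{5}$$

*where $C_3=2^{C_0(d-1)/2}\,16\sqrt{C_2}+2^{1-C_0}C_1C_2$.*

The constant in [1] has the same form, with $32\sqrt d$ in place of $16$. When $d=1$, the rule has rate $\log n/\sqrt n$ and (5) is false (Appendix B.1).

### 4.2 Minimax Lower Bound

The claim of near optimality in [1] pairs (5) with a lower bound quoted from Tsybakov. The standard random-label argument (see [2, Ch. 14]) gives that bound directly. It is not used in the proof of Theorem 2.

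**Theorem 3.** *For every $n\geq1$ and every discrimination rule $\delta_n$, some distribution in $\mathcal F(1,d2^d)$ has $\mathbf E\{L(\delta_n)\}-L^*\ge n^{-1/d}/16$.*

**Proof:** Let $m$ be the least dyadic integer with $m^d\ge2n$, so that $m\le4n^{1/d}$. Take $X$ uniform. Label the $m^{d-1}$ dyadic cubes of side $1/m$ in the slab $\{x_d\le1/m\}$ by independent fair coins. Let $Y$ be the label of the cube containing $X$, with $Y=0$ outside the slab. For each outcome of the coins, $L^*=0$.

Let $\mathcal B$ be the union of the closed faces of these cubes. Then A0 holds, and A1 holds with $C_1=1$. For dyadic $r\le m$, the set $\mathcal B$ meets at most $r^{d-1}$ dyadic cubes of side $1/r$. For $r>m$, each of the at most $2dm^{d-1}$ faces meets at most $(2r/m)^{d-1}$ of them. This gives A2 with $C_2=d2^d$.

A test point falls in the slab with probability $1/m$. Given this, its cube contains no training point with probability at least $1-n/m^d\ge1/2$, and in that case $\delta_n$ errs with probability $1/2$. The risk averaged over the coins is thus at least $1/(4m)$, and some outcome of the coins does at least as badly. $\square$

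## 5 Comparison with Earlier Proofs

The proof in [1] applies the SRM theorem of Lugosi and Zeger [3], which rests on the Vapnik–Chervonenkis inequality. The simplest later proof that we know of is the coding argument in Nowak's lecture notes [4]. It assigns a prefix codeword to each tree and applies Hoeffding's inequality at a confidence level set by the codeword's length. It then sums the failure probabilities by Kraft's inequality and converts the result to an expectation.

All three proofs finish by comparing with a tree that is refined along the boundary. They differ in how they establish the risk bound.

*Table 1: Ingredients of the risk bound.*

| | Scott and Nowak [1] | Coding proof [4] | Section 3 |
|---|---|---|---|
| Size of the family of trees | VC dimension | prefix code, Kraft's inequality | not needed |
| Exponential tail bound | VC inequality | Hoeffding's inequality | not needed |
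| Uniformity over trees | union bounds over labelings and sizes | weighted union bound | Cauchy–Schwarz and (3) |
| Passage to the expectation | integration of the tail | choice of confidence level | $\operatorname{Var}W\le1/n$ |

The coding proof is also short once the inequalities of Hoeffding and Kraft are granted. Section 3 needs neither these results nor a code, and it proves its two variance estimates on the spot. The coding proof does yield more in other directions: it gives exponential tails, and it justifies penalties smaller than the one in (1). Theorem 2 asks for neither.

## 6 Relations to Previous Work

The rule, the rate and the idea of the comparison tree in Lemma 1 are due to Scott and Nowak [1]. In that lemma we only shorten the count by subdividing whole cubes.

The tools in Section 3 all have precedents. Summing squares over every dyadic scale and then applying Cauchy–Schwarz is the device behind the classical Rademacher–Menshov inequality. Estimates (2) and (3) also parallel the usual bound for linear classes of bounded Euclidean norm [5]. The bound on $\operatorname{Var}W$ is a weak form of the Efron–Stein inequality [6, Ch. 3]. Bellec and Tsybakov [7] and Bellec, Lecué and Tsybakov [8, Proposition 3.1] observed that a penalty need only dominate the noise with probability one half. They work with penalized least squares and use Gaussian concentration. Our contribution is to combine these devices so that the family of trees never has to be counted. We have not found this argument in the literature on trees.

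Other rules achieve more than (1) does. Scott and Nowak [9] later reached the minimax rate up to a logarithmic factor with a spatially adaptive penalty. Blanchard, Schäfer, Rozenholc and Müller [10] analyze a penalty linear in the number of leaves. Xu, Ghosh and Tan [11] treat non-dyadic trees by counting partitions and using localized Rademacher complexities. We make no claim to simplify those results.

## 7 Conclusions

The rate of convergence of the penalized DCT is a consequence of second moments. A tree with $k$ leaves selects $k$ coordinates of a single noise vector, which accounts for the factor $\sqrt k$ in the penalty. Each level of cells adds at most $1/n$ to the mean squared length of that vector, which accounts for the factor $\sqrt{\log n/n}$.

## A Proof of Theorem 2

Fix $m=2^J$ and a distribution in $\mathcal F(C_1,C_2)$, with $d\ge2$. We need one good tree to insert in Theorem 1.

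**Lemma 1.** *Some $T\in\mathcal D_m$ has $|T|\le3C_2m^{d-1}$ and $L(T)-L^*\le C_1C_2/m$.*

**Proof:** Start from $[0,1]^d$. For $j=0,\dots,J-1$ in turn, cut each leaf of side $2^{-j}$ that meets $\mathcal B$ into its $2^d$ dyadic subcubes. Each such operation adds $2^d-1$ leaves. By A2, and because $2^d-1\le3(2^{d-1}-1)$ for $d\ge2$,

$$|T|\le1+(2^d-1)\sum_{j=0}^{J-1}C_22^{j(d-1)}\le1+3C_2(m^{d-1}-1)\le3C_2m^{d-1}.$$

By A0, the leaves that miss $\mathcal B$ can be labeled to agree with $\phi^*$ almost surely. The other leaves have side $1/m$ and meet $\mathcal B$. By A1 and A2, their total probability is at most $C_1C_2/m$, and this bounds $L(T)-L^*$ however they are labeled. $\square$

If $m^{d-1}>n$, the right side of (4) exceeds one and there is nothing to prove. Otherwise $2^{dJ}\le m^{2(d-1)}\le n^2$, so $dJ+1\le3\log(en)$ and Theorem 1 applies to the tree of Lemma 1. Since $\log(en)\le2\log n$ for $n>2$,

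$$\mathbf E\{L(\phi^*_{n,m})\}-L^*\le\frac{C_1C_2}{m}+\sqrt{\frac{192\,C_2m^{d-1}\log n}{n}}+\sqrt{\frac2n}.$$

This gives (4), because $C_2m^{d-1}\log n\ge1$ and $\sqrt{192}+\sqrt2<16$. The stated choice of $m$ satisfies $m\le2^{C_0}(n/\log n)^{1/(d+1)}<2m$, and substituting these bounds into (4) gives (5). $\square$

## B The Two Tacit Conditions

Throughout this appendix, $m=2^J$ is chosen as in (5), with $C_0$ fixed.

### B.1 Dimension one

For $d=1$, the construction in Lemma 1 gives $|T|\le1+C_2J$. Theorem 1 then yields an expected excess risk of $O(\log n/\sqrt n)$. We show that a single distribution attains this order along a subsequence, so that (5) fails for every $C_3$.

Let $X$ be uniform on $[0,1]$, and let $Y=I(X>t)$ with $t=\sum_{l\ge1}2^{-8^l}$. This distribution lies in $\mathcal F(1,1)$ and has $L^*=0$. For large $i$, set

$$a=8^i,\qquad b=8a,\qquad s=\sum_{l=1}^{i}2^{-8^l},\qquad n=b^24^b.$$

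Then $2^{-b}<t-s<2^{1-b}$, $b\le\log n\le2b$, and $J\ge\lfloor b+C_0\rfloor\ge a$.

A tree with fewer than $b$ leaves has depth at most $b-2$, so it is constant on the cell $(s,s+2^{2-b}]$. The point $t$ divides this cell into two pieces, each longer than $2^{-b}$. Such a tree therefore has risk at least $2^{-b}$.

The classifier $T_0=I(x>s)$ is a tree in $\mathcal D_m$ with $a+1\le b/4$ leaves and risk less than $2^{1-b}$. If $\phi^*_{n,m}$ has at least $b$ leaves, then (1) forces

$$\widehat L_n(T_0)\ge\tfrac12\alpha_n\sqrt b\ge\sqrt8\cdot2^{-b}.$$

By Markov's inequality, this has probability at most $2/\sqrt8<3/4$. Consequently

$$\mathbf E\{L(\phi^*_{n,m})\}\ge\frac{2^{-b}}4=\frac{b}{4\sqrt n}\ge\frac{\log n}{8\sqrt n}.$$

### B.2 A boundary that does not separate

For each $j\ge1$, choose a dyadic cube of side $2^{-2dj}$ inside $(2^{-j-1},2^{-j}]^d$. Place two atoms in it, with deterministic labels $0$ and $1$, each of mass $\frac12(2^d-1)2^{-jd}$. The masses sum to one, and $L^*=0$.

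The atoms accumulate only at the origin, so Definition 3 of [1] gives $\mathcal B=\{0\}$. The cube $[0,2^{-i}]^d$ has probability at most $2^d2^{-id}$. Thus A1 and A2 hold with $C_1=2^d$ and $C_2=1$, while A0 fails.

No tree in $\mathcal D_m$ separates the two atoms of index $j=\lfloor J/(2d)\rfloor+1$. Every such tree therefore has risk at least

$$\tfrac12(2^d-1)2^{-jd}\ge\tfrac14m^{-1/2},$$

whereas (5) would require $O(1/m)$.
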